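# The Price of Bypassing the Ambient Dimension: Sample Complexity of Non-Convex Learning with Low-Dimensional Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Projected private SGD uses public examples to find a subspace that nearly contains the gradients, and so avoids paying for noise in all $p$ coordinates. We determine, up to logarithmic factors, how many public examples a dimension-free guarantee requires for non-convex risks. Suppose that gradients have norm at most $G$ and that, at every parameter, the eigenvalues of their second moment matrix beyond the top $k$ sum to at most $\tau^2$. The subspace may move arbitrarily, and there need not be an eigen-gap. For a $\rho$-smooth population risk with initial suboptimality $\Delta$, the public sample complexity of reaching gradient norm $\alpha$ is

$$\tilde\Theta\left(\frac{\rho\Delta}{\alpha^2}\Big(\frac{G\sqrt k}{\alpha}+\frac{\tau^2}{\alpha^2}\Big)\right).$$

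A polynomial-time algorithm attains this bound. The lower bound holds for all algorithms, with any polynomial amount of private data and any inverse-polynomial $\tau$. Adding $G^2/\alpha^2$ gives the dimension-free sample complexity without privacy. Hence fast spectral decay improves the $\alpha^{-4}$ rate of SGD to $\alpha^{-3}$ in every dimension. If the individual losses are smooth, it improves the $\alpha^{-3}$ rate of variance reduction to $\alpha^{-2}$.

## 1 Introduction

In non-convex learning we are given independent examples from a distribution $\mathcal P$. We seek a parameter $w\in\mathbb R^p$ at which the risk $L(w)=\mathbb E_{z\sim\mathcal P}\,\ell(w,z)$ has a small gradient. For sensitive data the usual method is differentially private SGD (Abadi et al., 2016), whose error grows with $p$.

Zhou, Wu and Banerjee (2021) proposed to remove this growth by exploiting the fast spectral decay of gradient second moments in deep networks. Their algorithm projects each noisy gradient onto the top $k$ eigenvectors computed from $m$ public examples. With $n$ private examples, they bound the squared empirical gradient norm by roughly $k/(n\epsilon)+\gamma_2^2\ln p/m$. Here $\gamma_2$ is Talagrand's complexity of the set of possible iterates. Their bound needs an eigen-gap and needs the principal part of the gradient to dominate. Also, $\gamma_2^2$ can be of order $p$.

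This leaves open what the observed spectral decay is worth by itself. How many public examples does it take to remove the dimension? Does the decay help when there is no privacy constraint?

We answer both questions for the population risk. Our algorithm has two steps at each iteration.

*1) Fresh directions.* A small fresh public batch chooses a subspace and estimates the part of the gradient outside it.

*2) Reused coefficients.* One private sample, reused throughout, estimates the part inside the subspace. Its examples are reweighted to cancel the bias caused by reuse.

The results are stated in terms of

$$T=\Big\lceil\frac{\rho\Delta}{\alpha^2}\Big\rceil,\qquad b_\star=\frac{G\sqrt k}{\alpha}+\frac{\tau^2}{\alpha^2}.\tag{1}$$

**Subspace identification without a gap.** Batches of $O(b_\star)$ public examples suffice to estimate adaptively chosen gradients to accuracy $\alpha$. Plain averaging needs $G^2/\alpha^2$ examples per step in the worst case.

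**Convergence for non-convex optimization.** The algorithm uses $O(Tb_\star)$ public examples. If every loss is smooth, $\tilde O(b_\star+T(\sqrt k+\tau/\alpha))$ suffice. Without privacy, one can simply split a sample into the two roles. For $G=\rho=\Delta=1$ this gives the following upper bounds on the total sample size, up to logarithms.

| Gradient spectrum | Smooth risk | Smooth losses |
|---|---|---|
| No assumption (known one-pass rates) | $\alpha^{-4}$ | $\alpha^{-3}$ |
| $\lambda_j\le j^{-a}$ with $a>1$ | $\alpha^{-3-1/(2a-1)}$ | $\alpha^{-2-1/a}$ |
| Geometric decay | $\alpha^{-3}$ | $\alpha^{-2}$ |

**A matching lower bound.** Every dimension-free algorithm needs $\tilde\Omega(Tb_\star)$ public examples, even if it knows each sampled loss completely. So the best possible use of the public data costs as much as a fresh batch at every step. In particular, a small spectral tail cannot replace the $\gamma_2$ assumption. When $\rho\Delta\ge G\alpha$, a public set that is large enough to remove the dimension is, up to logarithms, large enough to solve the problem alone.

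**Related work.** Yu et al. (2021) analyze a projection method with fresh public data at each step. Our lower bound shows that the resulting linear growth in $T$ is necessary in our model. Kairouz et al. (2020) and Li et al. (2022) obtain dimension-independent private rates for convex losses whose gradients stay near a fixed subspace. Singhal and Steinke (2021) and Tsfadia (2024) learn subspaces without public data, and their dimension-independent guarantees need the tail to shrink with $p$. Ullah et al. (2024) prove limits on the value of public data for convex problems.

The one-pass rates in the table are due to Ghadimi and Lan (2013) and Fang et al. (2018). Arjevani et al. (2023) prove matching lower bounds on the number of gradient evaluations, the second under mean-squared smoothness. We count examples instead, as in the global oracle model of Foster et al. (2019). For private population stationarity with smooth losses, Arora et al. (2023) obtain the rate $n^{-1/3}+(\sqrt p/(n\epsilon))^{1/2}$.

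Sample reuse is the subject of adaptive data analysis (Dwork et al., 2015; Bassily et al., 2016). Gribelyuk et al. (2026) take up the question of whether $\tilde O(\sqrt K/\alpha+1/\alpha^2)$ examples suffice for $K$ scalar queries. Our Lemma 1 is a vector-valued, mean-square bound of this kind. We prove it as a tool and claim no priority for the scalar rate.

## 2 Preliminaries

A learner receives a private sample $S=(z_1,\dots,z_n)$ and $m$ public examples, all independent with law $\mathcal P$. It knows the loss $\ell$, which is differentiable in $w$. It is *$\alpha$-accurate* if its output satisfies $\mathbb E\|\nabla L(\hat w)\|\le\alpha$.

**Notation.** Norms are Euclidean, and $\odot$ is the entrywise product. A function is $\rho$-smooth if its gradient is $\rho$-Lipschitz. We write $\mathcal Pq=\mathbb E_{z\sim\mathcal P}\,q(z)$ and $\Sigma(w)=\mathbb E\,\nabla\ell(w,z)\nabla\ell(w,z)^\top$, with eigenvalues in decreasing order. The letters $c,C$ denote positive absolute constants. Tildes hide polylogarithmic factors in the problem parameters, but never in $p$.

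**Definition 1 (Differential privacy; Dwork et al., 2006).** A learner $\mathcal A$ is $(\epsilon,\delta)$-private if, for every public sample, all $S,S'$ that differ in one example, and every event $E$,
$$\Pr[\mathcal A(S)\in E]\le e^\epsilon\Pr[\mathcal A(S')\in E]+\delta.$$

**Assumption 1.** $\|\nabla\ell(w,z)\|\le G$ for all $w$ and $z$.

**Assumption 2.** $L$ is $\rho$-smooth and $L(0)-\inf L\le\Delta$.

**Assumption 3.** $\sum_{j>k}\lambda_j(\Sigma(w))\le\tau^2$ for all $w$.

We take $0<\alpha,\tau\le G$, $1\le k\le G^2/\alpha^2$, and $0<\epsilon,\delta\le1$.

A *$(G,k,\tau)$-query* is a map $q$ from examples to $\mathbb R^p$ such that $\|q(z)\|\le G$ for all $z$, and $\mathbb E\,\mathrm{dist}(q(z),V)^2\le\tau^2$ for some subspace $V$ of dimension at most $k$. Assumptions 1 and 3 say exactly that every $\nabla\ell(w,\cdot)$ is such a query.

## 3 Projected Private Gradient Descent with Reweighting

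Algorithm 1 answers $K$ adaptively chosen queries. We state it for $G=1$. In general, divide each query by $G$ and multiply the answer by $G$.

The private sample is divided into blocks with increasing noise levels. A noisier block overfits less, so each block can use the next one to correct its own weights.

> **Algorithm 1: Projected gradient estimator**
>
> **Input:** private sample $S$, public examples, number of queries $K$, batch size $b$.
>
> **Set:** $J=\lceil\log_2n\rceil$, $N=\lfloor n/(J+1)\rfloor$, $R=\lceil n/K\rceil$, $M=KR$, and
> $$\mu=\frac{\epsilon}{\sqrt{20\ln(4M/\delta)}},\qquad \sigma_j=\frac{2^{j+2}\sqrt M}{N\mu},\qquad \eta_j=\frac1{N\sigma_j^2}.$$
> Fix disjoint index sets $S_0,\dots,S_J\subseteq[n]$ of size $N$. Give every example weight $\omega_i=1$.
>
> **For each query $q$:**
> 1. Evaluate $q$ on $2b$ unused public examples, obtaining $g_1,\dots,g_{2b}$. Let $\Pi$ project onto the eigenvectors of $\sum_{i\le b}g_ig_i^\top$ with eigenvalue at least 1. Let $\bar g=\frac1b\sum_{i>b}g_i$.
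> 2. Repeat the following round $R$ times.
>    - For $0\le j\le J$, draw $a^j\sim\mathcal N\big(\frac1N\sum_{i\in S_j}\omega_iq(z_i),\ \sigma_j^2I\big)$.
>    - For $j<J$ and $i\in S_j$, set $\omega_i\leftarrow\mathrm{clip}_{[0,2]}\big(\omega_i-\eta_j\langle a^j-a^{j+1},q(z_i)\rangle\big)$.
> 3. Let $\bar a$ be the average of the $R$ values of $a^0$. Return $\tilde g=\Pi\bar a+(I-\Pi)\bar g$.

**Theorem 1 (Privacy).** *Algorithm 1 is $(\epsilon,\delta)$-private for all adaptively chosen queries of norm at most 1.*

### 3.1 Gradient Subspace Identification

We do not need $\Pi$ to be close to a population eigenspace. It only has to have low rank and leave little variance outside its range.

**Theorem 2 (Gap-free identification).** *For a $(1,k,\tau)$-query,*
$$\mathbb E\,\mathrm{rank}\,\Pi\le2(k+b\tau^2),\qquad \mathbb E\|(I-\Pi)(\bar g-\mathcal Pq)\|^2\le4\Big(\frac k{b^2}+\frac{\tau^2}b\Big).$$

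The term $k/b^2$ is the source of the improvement over averaging. One factor $1/b$ comes from learning the subspace, and the other from averaging the residual. Similar rates appear in kernel quadrature (Bach, 2017). The proof uses the exchangeability argument for leverage scores of Cohen et al. (2015).

**Theorem 3 (Adaptive gradient estimation).** *Let $q_1,\dots,q_K$ be $(G,k,\tau)$-queries, each chosen from earlier answers and independent randomness. If $N\mu\ge4b\sqrt K$, then*
$$\frac1K\sum_{t=1}^K\mathbb E\|\tilde g_t-\mathcal Pq_t\|^2\le8\Big(\frac{kG^2}{b^2}+\frac{\tau^2}b\Big)+\frac{116(J+1)G^2}{N}.$$

The last term is $O(G^2\log^2n/n)$, nearly the error of a single non-adaptive query.

### 3.2 Population Risk Convergence Analysis

Let $K$ be the least power of two with $K\ge8T$. Starting from $w_0=0$, use gradient estimates $\tilde g_t$ to take the steps
$$w_{t+1}=w_t-\frac{\alpha}{2\rho}\,\frac{\tilde g_t}{\|\tilde g_t\|},\tag{2}$$
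with $0/0=0$. Output a uniformly random member of $w_0,\dots,w_{K-1}$.

**Theorem 4 (Smooth risk).** *Under Assumptions 1–3, there is an $(\epsilon,\delta)$-private, $\alpha$-accurate, polynomial-time learner with*
$$m=O(Tb_\star),\qquad n=\tilde O\Big(\frac{G^2}{\alpha^2}+\frac{b_\star\sqrt T}{\epsilon}\Big).$$

When the losses are smooth, we query gradient differences along a binary tree, as in the private SPIDER method of Arora et al. (2023).

**Theorem 5 (Smooth losses).** *If every $\ell(\cdot,z)$ is also $\rho$-smooth, the same conclusion holds with*
$$m=\tilde O(m_\star),\qquad n=\tilde O\Big(\frac{G^2}{\alpha^2}+\frac{\sqrt{b_\star m_\star}}{\epsilon}\Big),\qquad\text{where } m_\star=b_\star+T\Big(\sqrt k+\frac\tau\alpha\Big).$$

## 4 A Lower Bound for All Algorithms

**Theorem 6 (Public sample complexity).** *Let $n\ge0$, $n\delta\le1/20$, and $\Lambda_0=\ln(2+n+Tb_\star+G/\tau)$. Suppose that $\min\{T,G/\alpha\}\ge C\Lambda_0^7$. There are a dimension $p$ and a loss satisfying Assumption 1 with the following property. Any $(\epsilon,\delta)$-private learner with $n$ private examples that is $\alpha$-accurate for every $\mathcal P$ satisfying Assumptions 2 and 3 has*
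$$m\ge c\,Tb_\star/\Lambda_0^9.$$
*If every $\ell(\cdot,z)$ is required to be $\rho$-smooth, the statement holds with $m\ge cT/\Lambda_0^7$.*

**Corollary 7 (Sample complexity without privacy).** *Under the conditions of Theorem 6 with $n=0$, the number of examples necessary and sufficient for $\alpha$-accuracy in every dimension under Assumptions 1–3 is*
$$\tilde\Theta\left(\frac{G^2}{\alpha^2}+\frac{\rho\Delta G\sqrt k}{\alpha^3}+\frac{\rho\Delta\tau^2}{\alpha^4}\right).$$

The core of the proof is a problem whose gradients have almost no variance, and in which each public example still buys only polylogarithmically many steps. The proof has three parts.

First, we define certificates with $R$ stages. Each example sees a slightly noisy copy of a hidden Gaussian vector. To pass a stage, a certificate must name many coordinates and state their hidden average very precisely. A correct statement must disagree with some example, and that example reveals nothing about the later stages of the certificate. Privacy forces the disagreeing examples to be public. This follows the pattern of interactive fingerprinting (Hardt and Ullman, 2014; Steinke and Ullman, 2015), although here the learner sees all branches at once.

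Second, we build a Lipschitz, smooth loss whose stationary points all carry weight on complete, valid certificates. Like the function of Carmon et al. (2020), it is a chain. Each link acts on a whole distribution over partial certificates. Taking the product of that distribution with itself doubles the number of named coordinates, so a stage needs only logarithmically many links.

Third, we take $k$ independent copies and give each to a rare subpopulation. This is a form of the rare-event amplification of Arjevani et al. (2023).

## 5 Conclusion and Future Work

The quantity $Tb_\star$ governs dimension-free non-convex learning under a spectral tail bound. It is the number of public examples needed in the presence of private data. It is also the cost of non-private learning beyond that of estimating one gradient.

Several questions remain. Our hard instance has dimension doubly exponential in $\tilde O(T)$, so it does not exclude better bounds that contain factors of $\log p$. It also needs $\tau>0$. For smooth losses, the terms proportional to $T$ in our two bounds differ by a factor $\sqrt k+\tau/\alpha$. Finally, we have not shown that the privacy term in $n$ is optimal.

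## References

- M. Abadi, A. Chu, I. Goodfellow, B. McMahan, I. Mironov, K. Talwar, L. Zhang. Deep learning with differential privacy. CCS, 2016.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Mathematical Programming, 2023.
- R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. ICML, 2023.
- F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. JMLR, 2017.
- R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman. Algorithmic stability for adaptive data analysis. STOC, 2016.
- M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Mathematical Programming, 2020.
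- M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. ITCS, 2015.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. STOC, 2015.
- C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
- C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.
- D. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. COLT, 2019.
- S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM Journal on Optimization, 2013.
- E. Gribelyuk, H. Lin, X. Lyu, M. Majid, D. Woodruff, H. Yu, S. Zhou. Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699, 2026.
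- M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS, 2010.
- M. Hardt, J. Ullman. Preventing false discovery in interactive data analysis is hard. FOCS, 2014.
- P. Kairouz, M. Ribero, K. Rush, A. Thakurta. Fast dimension independent private AdaGrad on publicly estimated subspaces. arXiv:2008.06570, 2020.
- X. Li, D. Liu, T. Hashimoto, H. Inan, J. Kulkarni, Y. T. Lee, A. Thakurta. When does differentially private learning not suffer in high dimensions? arXiv:2207.00160, 2022.
- V. Singhal, T. Steinke. Privately learning subspaces. arXiv:2106.00001, 2021.
- T. Steinke, J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. COLT, 2015.
- E. Tsfadia. On differentially private subspace estimation in a distribution-free setting. arXiv:2402.06465, 2024.
- E. Ullah, M. Menart, R. Bassily, C. Guzmán, R. Arora. Public-data assisted private stochastic optimization: power and limitations. NeurIPS, 2024.
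- D. Yu, H. Zhang, W. Chen, T.-Y. Liu. Do not let privacy overbill utility: gradient embedding perturbation for private learning. ICLR, 2021.
- Y. Zhou, Z. S. Wu, A. Banerjee. Bypassing the ambient dimension: private SGD with gradient subspace identification. ICLR, 2021. arXiv:2007.03813.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

## Appendix A: Privacy and Proofs for Section 3.1

We take $G=1$ and number the rounds $t=1,\dots,M$. In A.1 and A.2, $q_t$ is the query used in round $t$, and $\omega_{t,i}$ is the weight at the start of that round.

Let the transcript $Y$ consist of all vectors $a_t^j$, the public data, and the randomness used to choose queries. Then $q_t$ is a function of the transcript before round $t$. The weight $\omega_{t,i}$ is a function of that partial transcript and of $z_i$ alone.

### A.1 Proof of Theorem 1

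Fix $i\in S_j$ and replace $z_i$ by $z'$. Given the past transcript, only the mean of $a_t^j$ changes, and it moves by at most $4/N$.

Let $r_i$ be the density of the law of $Y$ after the replacement with respect to its law before. For Gaussians with covariance $\sigma^2I$ and means at distance $d$, the likelihood ratio has $\lambda$-th moment $\exp(\lambda(\lambda-1)d^2/(2\sigma^2))$. Iterating over the rounds gives
$$\mathbb E\,r_i^\lambda\le\exp\big(\lambda(\lambda-1)\mu_j^2/2\big)\quad\text{for all }\lambda\ge1,\qquad\mu_j=2^{-j}\mu.\tag{3}$$
This is $(\mu^2/2)$-zero-concentrated privacy. By Bun and Steinke (2016, Proposition 1.3), it implies $(\mu^2/2+\mu\sqrt{2\ln(1/\delta)},\delta)$-privacy. The first parameter is at most $\epsilon$. The answers are functions of $Y$. ∎

### A.2 The bias of the reused sample

Define $e_t^j=\frac1N\sum_{i\in S_j}\omega_{t,i}q_t(z_i)-\mathcal Pq_t$ and $E_j=\sum_{t=1}^M\mathbb E\|e_t^j\|^2$.

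**Lemma 1.** $E_0\le58(J+1)M/N$.

Correcting weights by a regret argument is in the spirit of Hardt and Rothblum (2010). Here each weight runs online gradient descent (Zinkevich, 2003), and its comparator is the likelihood ratio $r_i$.

*Proof.* Draw $z'\sim\mathcal P$ independently. Exchanging $z_i$ and $z'$ shows that, for integrable $\varphi$,
$$\mathbb E\big[r_i\,\varphi(z_i,S_{-i},Y)\big]=\mathbb E\,\varphi(z',S_{-i},Y).\tag{4}$$
On both sides $Y$ is generated from $S$, so on the right $z'$ is independent of $(S_{-i},Y)$.

For $i\in S_j$, (3) gives $\mathbb E(r_i-1)^2\le2\mu_j^2$. Put $x=\mu_j^{-2}\ge20\ln(4M)$ and $\lambda=x\ln2$. Since $(r-2)_+^2\le2^{2-\lambda}r^\lambda$ and $\ln x\le0.15x$, (3) also gives
$$M\,\mathbb E(r_i-2)_+^2\le4Me^{-0.24x}\le\mu_j^2.$$

Fix $j<J$. Write $\eta=\eta_j$, $d_t=a_t^j-a_t^{j+1}$ and $c_{t,i}=\langle d_t,q_t(z_i)\rangle$. For every $u\in[0,2]$, summing the inequality $(\omega_{t+1,i}-u)^2\le(\omega_{t,i}-\eta c_{t,i}-u)^2$ yields
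$$\sum_t(\omega_{t,i}-u)c_{t,i}\le\frac{(1-u)^2}{2\eta}+\frac\eta2\sum_tc_{t,i}^2.$$
This holds pathwise, so we may take $u=\min\{r_i,2\}$. Using $(r_i-2)_+|c|\le(r_i-2)_+^2/(2\eta)+\eta c^2/2$, we obtain
$$\mathbb E\sum_t(\omega_{t,i}-r_i)c_{t,i}\le\frac{3\mu_j^2}{2\eta}+\eta\,\mathbb E\sum_tc_{t,i}^2.\tag{5}$$

Average (5) over $i\in S_j$. By (4), the left side becomes $\sum_t\mathbb E\langle d_t,e_t^j\rangle$. Given the sample and the past, $d_t$ has law $\mathcal N(e_t^j-e_t^{j+1},5\sigma_j^2I)$. Put $V=\sum_t\mathbb E\|e_t^j-e_t^{j+1}\|^2$. The identity $2\langle a-b,a\rangle=\|a\|^2-\|b\|^2+\|a-b\|^2$ now gives
$$\tfrac12(E_j-E_{j+1}+V)\le\frac{3\mu_j^2}{2\eta}+\eta V+5\eta M\sigma_j^2=\eta V+\frac{29M}N.$$
Since $M\ge N$, we have $\eta\le1/2$. Hence $E_j\le E_{j+1}+58M/N$.

In block $J$ all weights equal 1. Let $\bar q=q_t-\mathcal Pq_t$, so $\|\bar q\|\le2$. For distinct $i,i'\in S_J$, (4) gives $\mathbb E[r_i\langle\bar q(z_i),\bar q(z_{i'})\rangle]=0$. Therefore
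$$\mathbb E\langle\bar q(z_i),\bar q(z_{i'})\rangle\le4\,\mathbb E|r_i-1|\le6\mu_J\le6/N.$$
Adding the diagonal terms gives $E_J\le10M/N$. Summing over $j$ proves the lemma. ∎

### A.3 Proof of Theorem 2

Let $A_s=\sum_{i\le s}g_ig_i^\top$ and $\varphi(A)=\mathrm{tr}\,A(A+I)^{-1}$. Let $P$ project onto the subspace $V$ of the query. Then
$$\varphi(A_s)\le k+\sum_{j>k}\lambda_j(A_s)\le k+\mathrm{tr}\,A_s(I-P),$$
so $\mathbb E\,\varphi(A_s)\le k+s\tau^2$. The first claim follows from $\mathrm{rank}\,\Pi\le2\varphi(A_b)$.

Next, $I-\Pi\preceq2(A_b+I)^{-1}$. Let $g=g_{b+1}$ and $x=g^\top(A_b+I)^{-1}g\le1$. By the Sherman–Morrison formula, $g^\top(A_{b+1}+I)^{-1}g=x/(1+x)\ge x/2$. Exchangeability of $g_1,\dots,g_{b+1}$ gives
$$\mathbb E\|(I-\Pi)g\|^2\le\frac{4\,\mathbb E\,\varphi(A_{b+1})}{b+1}\le4\Big(\frac kb+\tau^2\Big).$$
The $b$ vectors in $\bar g$ are independent of each other and of $\Pi$. Averaging them divides the variance by $b$. ∎

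### A.4 Proof of Theorem 3

For each query, $\bar a=\mathcal Pq+\bar e+\xi$, where $\bar e$ is the average of its $R$ vectors $e_t^0$. The noise $\xi$ is independent of $\Pi$ and is Gaussian with variance $\sigma_0^2/R=16K/(N\mu)^2\le b^{-2}$ per coordinate. By orthogonality,
$$\|\tilde g-\mathcal Pq\|^2\le2\|\bar e\|^2+2\|\Pi\xi\|^2+\|(I-\Pi)(\bar g-\mathcal Pq)\|^2.$$
The public batch is fresh, so Theorem 2 applies conditionally on the query. It bounds the expectation of the last two terms together by $8(k/b^2+\tau^2/b)$. By Jensen's inequality, the average of $\mathbb E\|\bar e\|^2$ over the queries is at most $E_0/M$. Apply Lemma 1 and rescale by $G$. ∎

## Appendix B: Proofs for Section 3.2

Let $s=\alpha/(2\rho)$ and $\mathrm{err}_t=\|\tilde g_t-\nabla L(w_t)\|$. By smoothness, the step (2) satisfies
$$L(w_{t+1})\le L(w_t)-s\|\nabla L(w_t)\|+2s\,\mathrm{err}_t+\rho s^2/2.$$
Summing and using $K\ge8T$ gives
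$$\mathbb E\|\nabla L(\hat w)\|\le\frac\alpha2+\frac2K\sum_{t<K}\mathbb E\,\mathrm{err}_t.$$
So it suffices to make the average error at most $\alpha/4$.

*Proof of Theorem 4.* Query $\nabla\ell(w_t,\cdot)$ with $b=\lceil Cb_\star\rceil$. For the stated $n$, the condition of Theorem 3 holds and its bound is at most $\alpha^2/16$. The algorithm uses $2bK$ public examples. Privacy follows from Theorem 1. ∎

*Proof of Theorem 5.* For $1\le t<K$, let $2^j$ be the largest power of two dividing $t$. Call $j$ the scale of $t$, and put $t^-=t-2^j$. Obtain $\tilde g_0$ from the query $\nabla\ell(w_0,\cdot)$. Obtain $\tilde g_t$ by adding to $\tilde g_{t^-}$ the answer to the query
$$\nabla\ell(w_t,\cdot)-\nabla\ell(w_{t^-},\cdot).$$
Use one copy of Algorithm 1 for $t=0$ and one for each scale, on disjoint data. For any one copy, the others are part of the rule that chooses its queries. So Theorems 1 and 3 apply to each copy, and the whole learner is private.

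Scale $j$ has $K_j=K/2^{j+1}$ queries, each of norm at most $G_j=\min\{2^j\alpha,2G\}$. Taking the sum of the subspaces at $w_t$ and $w_{t^-}$ shows that they are $(G_j,2k,\tau_j)$-queries with $\tau_j=\min\{2\tau,G_j\}$.

An answer at scale $j$ enters exactly $2^j$ of the estimates. Hence the average of $\mathrm{err}_t$ is at most the sum of the average errors of the copies. It suffices to give each copy average error $\alpha'=\alpha/(4+4\log_2K)$. By Theorem 3 we can take
$$b_j=O\Big(\frac{G_j\sqrt k}{\alpha'}+\frac{\tau_j^2}{\alpha'^2}\Big).$$
We have $b_j=\tilde O(b_\star)$. Since $\tau_j^2\le2\tau G_j$, we also have $b_jK_j=\tilde O(T(\sqrt k+\tau/\alpha))$. The query at $t=0$ needs $\tilde O(b_\star)$ public examples. This gives the bound on $m$.

Each copy needs $\tilde O(G^2/\alpha^2+b_j\sqrt{K_j}/\epsilon)$ private examples, and $b_j\sqrt{K_j}=\sqrt{b_j\cdot b_jK_j}=\tilde O(\sqrt{b_\star m_\star})$. ∎

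## Appendix C: Proofs for Section 4

Symbols introduced here are local to this appendix. Let $Q$ be a power of two that exceeds a sufficiently large absolute constant, and put $\Lambda=\ln Q$.

**Proposition 8.** *There is an absolute constant $c_0\in(0,1]$ such that, for every integer $1\le R\le Q$, there are a loss $f(x,z)$, a random parameter $\theta$, and distributions $\mathcal P_\theta$ with the following properties.*

1. *Every $f(\cdot,z)$ is 1-Lipschitz and $\Lambda^2$-smooth, and $f(0,z)-\inf_xf(x,z)\le R\Lambda^3$.*
2. *For all $\theta$ and $x$, some vector $v$ satisfies $\mathbb E_{z\sim\mathcal P_\theta}\|\nabla f(x,z)-v\|^2\le Q^{-2}$.*
3. *Suppose an $(\epsilon,\delta)$-private learner receives at most $Q$ examples from $\mathcal P_\theta$, of which fewer than $R$ are public and at most $1/(20\delta)$ are private. Let $F_\theta=\mathbb E_{z\sim\mathcal P_\theta}f(\cdot,z)$. With probability at least $0.9$ over $\theta$, the data and the learner, its output satisfies $\|\nabla F_\theta(\hat x)\|\ge c_0/\Lambda$.*

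Sections C.1–C.4 prove this with extra absolute constants in item 1. Dividing $f$ by a constant removes them.

### C.1 Certificates and examples

Set
$$\nu=Q^{-5},\quad\gamma=Q^{-13},\quad s=2^J=Q^{27},\quad J'=\log_2(2/\gamma),\quad H=R(1+J+J').$$
Thus $H=O(R\Lambda)$ and $s\gamma^2=Q$. The integer $D$ is chosen last and is sufficiently large in terms of all other parameters.

A *history* is a sequence of at most $R$ pairs $(A,I)$. Here $A\in[D]^s$ is a list, and $I$ is one of the closed intervals of length $\gamma$ obtained by halving $[1/2,5/2]$ a total of $J'$ times.

**States.** We define finite sets $\mathcal U_0,\dots,\mathcal U_H$, called levels. Level $\mathcal U_0$ contains only the empty history. Each of the $R$ stages extends a history $h$ through $1+J+J'$ levels.

- *Starting (one level).* The children of $h$ are the states $(h,A)$ with $A$ a list of length one.
- *Doubling ($J$ levels).* An ordered pair $(h,A),(h,A')$ with the same history has one child, $(h,AA')$, where $AA'$ is the concatenation.
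- *Refining ($J'$ levels).* The two children of $(h,A)$ attach one half of $[1/2,5/2]$. After that, the two children of $(h,A,I)$ replace $I$ by one of its halves.

The states at the end of a stage are the histories with one more pair.

All transitions have a common form. Level $\mathcal U_t$ is partitioned into equal-sized *blocks* $\mathcal B$, and $\mathcal U_{t+1}$ is the disjoint union of the sets $\mathcal B\times\mathcal B\times\mathcal C_t$. For doubling, a block consists of all states with a given history, and $|\mathcal C_t|=1$. Otherwise blocks are single states, and $|\mathcal C_t|$ is $D$ or 2. Let $e$ be the unit vector with equal positive entries on $\mathcal C_t$.

**Masks.** Let $v=(v_h)$ assign a vector in $\mathbb R^D$ to each history of length less than $R$. Write $\bar v_h(A)$ for the average of $v_h$ over the list $A$. Let $\chi(a)=\min\{1,(1-a)_+\}$. A state at level $t$ has the following *factors*.

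- Each pair $(A,I)$ in the state, including one still being refined, has the factor
$$\chi\big(\mathrm{dist}(\bar v_h(A),I)/\gamma-t\big),$$
where $h$ is the history before that pair.
- If the state is $(h,A)$ with $|A|=2^j$ and no current interval, it also has the factor
$$\chi\big(2(J+1)\,\mathrm{dist}(\bar v_h(A),[1,2])-j\big).$$

The *mask* $z^v$ has one entry for each state of levels $1,\dots,H$. The entry is zero if any list in the state has a repeated element. Otherwise it is the minimum of the factors.

Let all entries of $\theta=(\theta_h)$ be independent standard Gaussians. An example from $\mathcal P_\theta$ is the mask $z^{\theta+\nu\xi}$, where $\xi$ is a fresh standard Gaussian array. Since $\chi$ is 1-Lipschitz, for every $\theta$ and every state $u$,
$$\mathbb E_{z\sim\mathcal P_\theta}(z_u-z^\theta_u)^2\le4(J+1)^2\nu^2+\frac{R\nu^2}{s\gamma^2}=O(Q^{-10}\Lambda^2).\tag{6}$$

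Call $\theta$ *good* if every $\theta_h$ has at least $D/8$ entries in $[1,2]$. A standard Gaussian lies in $[1,2]$ with probability more than $0.135$, and the number of histories is polynomial in $D$. By Hoeffding's inequality, $\theta$ is good with probability at least $0.99$ for large $D$.

Call a state *open* if all its factors, evaluated at $\theta$, equal 1.

**Lemma 2.** *Let $\theta$ be good. Let $y\ge0$ be a vector on a block, supported on states with $z^\theta_u>0$ or on the empty history. Then open states carry at least $1/8$ of the squared norm of $y\otimes y\otimes e$.*

*Proof.* If $\chi(a)>0$, then $\chi(a-1)=1$. So every unchanged pair has factor 1 at the next level. In a starting step, at least $1/8$ of the children have their new entry in $[1,2]$. In a doubling step, the new average is the midpoint of two old averages. Distance to $[1,2]$ is convex, so every child in the support is open.

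After the last doubling, a positive factor forces the average into $[1/2,5/2]$, so one of the two halves contains it. In each later refining step, one half of $I$ is as close to the average as $I$ is. ∎

### C.2 The loss

**Links.** For $x\in\mathbb R^{\mathcal U_t}$ and $y\in\mathbb R^{\mathcal U_{t+1}}$, let $x_{\mathcal B}$ be the part of $x$ on a block and $y_{\mathcal B}$ the part of $y$ on its children. Define
$$\beta_t(x,y)=\sum_{\mathcal B}\frac{\langle y_{\mathcal B},\,x_{\mathcal B}\otimes x_{\mathcal B}\otimes e\rangle}{n_{\mathcal B}},\qquad n_{\mathcal B}=\sqrt{\|x_{\mathcal B}\|^2+\|y_{\mathcal B}\|^2},$$
with $0/0=0$. Each summand is a cubic form of norm at most 1 divided by the Euclidean norm. Its Hessian is bounded by an absolute constant away from the origin, and its gradient vanishes at the origin. The summands involve disjoint variables, so $\beta_t$ is $O(1)$-smooth.

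The numerator $P_{\mathcal B}$ satisfies $|P_{\mathcal B}|\le\|x_{\mathcal B}\|^2\|y_{\mathcal B}\|$, and the gradient of a summand is $\nabla P_{\mathcal B}/n_{\mathcal B}-(P_{\mathcal B}/n_{\mathcal B}^3)(x_{\mathcal B},y_{\mathcal B})$. Therefore
$$|\beta_t|\le\min\{\|x\|^2,\|x\|\|y\|\},\qquad\|\nabla_x\beta_t\|\le3\|x\|,\qquad\|\nabla_y\beta_t\|\le2\|x\|.\tag{7}$$
For $x,y\ge0$ we also have $\beta_t\ge0$ and, entrywise,
$$\nabla_x\beta_t\ge-x,\qquad\nabla_{y_{\mathcal B}}\beta_t\ge\frac{x_{\mathcal B}\otimes x_{\mathcal B}\otimes e}{n_{\mathcal B}}-y_{\mathcal B}.\tag{8}$$

**Potential.** Let $y=(y_1,\dots,y_H)$ with $y_t\in\mathbb R^{\mathcal U_t}$. Put
$$r_t=\|y_t\|,\qquad S_t=\sum_{i>t}r_i^2,\qquad\hat y_t=\frac{y_t}{\sqrt{1+r_t^2}},\qquad\hat y_0=1.$$
Set $E_H=1$, and for $0\le t<H$ set
$$E_t=1+2S_t+\beta_t(\hat y_t,y_{t+1})+\sum_{t<i<H}\beta_i(y_i,y_{i+1}).$$
With $W=\Lambda^2$, define
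$$N_t=\sqrt{E_t},\qquad\phi_t=2Wt+N_t,\qquad\Phi(y)=-\ln\sum_{t=0}^He^{-\phi_t}.$$

By (7), $E_t\ge(1+S_t)/2$ and $\|\nabla E_t\|=O(\sqrt{1+S_t})$. Each $E_t$ is $O(1)$-smooth. Indeed, each variable occurs in at most two links, the map $y_t\mapsto\hat y_t$ has bounded first and second derivatives, and $\|\nabla_x\beta_t(\hat y_t,\cdot)\|\le3$.

It follows that every $N_t$, and hence the soft minimum $\Phi$, is $O(1)$-Lipschitz and $O(1)$-smooth. Also $-\ln(H+1)\le\Phi\le2WH+1$, so $|\Phi|=O(R\Lambda^3)$.

**Constraints.** Let $B=Q^2$, $\kappa_0=1$ and $\kappa_{t+1}=Q^4\kappa_t^2$. These numbers do not depend on $D$. Define the convex set
$$\mathcal K=\big\{x:\ \|x\|\le B,\ \ 0\le x_u\le\kappa_t/\sqrt{|\mathcal U_t|}\ \text{ for all }t\ge1,\ u\in\mathcal U_t\big\}.$$
The caps keep $x$ spread out, so that doubling rarely creates repeated entries.

Let $\zeta$ be a radial cutoff with values in $[0,1]$. It equals 1 for $\|x\|\le2B$ and 0 for $\|x\|\ge3B$, and its first and second derivatives are $O(1/B)$. For any mask $z$ with entries in $[0,1]$, put
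$$g_z(x)=\zeta(x)\,\Phi(z\odot x).$$
Since $|\Phi|\le B$, the function $g_z$ is $C_g$-Lipschitz and $C_g$-smooth for an absolute constant $C_g\ge1$.

Let $\psi(x)=\int_0^{\mathrm{dist}(x,\mathcal K)}\min\{\Lambda^2a,2C_g\}\,da$. This is a Moreau envelope of $2C_g\,\mathrm{dist}(\cdot,\mathcal K)$, so it is $2C_g$-Lipschitz and $\Lambda^2$-smooth. The loss is
$$f(x,z)=\psi(x)-g_z(x).$$
Since $\psi\ge0=\psi(0)$, item 1 of Proposition 8 follows.

For item 2, take $v=\nabla f(x,z^\theta)$ and write $z'=z-z^\theta$. The difference $\nabla f(x,z)-v$ vanishes for $\|x\|\ge3B$. Otherwise its norm is at most
$$C\|z'\odot x\|+\|z'\odot\nabla\Phi(z^\theta\odot x)\|.$$
Both vectors multiplying $z'$ are fixed. By (6), the mean square is $O(B^2Q^{-10}\Lambda^2)\le Q^{-2}$.

### C.3 Stationary points contain complete certificates

**Lemma 3.** *Let $\theta$ be good, and let $\bar x$ be the projection of $x$ onto $\mathcal K$. If $\|(z^\theta\odot\bar x)_H\|\le1/2$, then $\|\nabla f(x,z^\theta)\|\ge c/\Lambda$.*

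*Proof.* Evaluate the potential at $y=z^\theta\odot\bar x\ge0$. By (7),
$$1+2S_t\le E_t\le2(1+2S_t).\tag{9}$$
We have $\nabla\Phi=\sum_t\lambda_t\nabla N_t$ for the probability weights $\lambda_t\propto e^{-\phi_t}$. Call $t$ *active* if $\phi_t\le\min_i\phi_i+W$. The inactive indices have total weight at most $(H+1)e^{-W}\le1/Q$.

*Step 1: choosing a level.* If $t\ge1$ is active, then $N_{t-1}-N_t\ge W$. On the other hand, (7) gives $E_{t-1}-E_t\le3r_t^2+r_t$, and $N_{t-1}\ge\max\{1,r_t\}$. So $N_{t-1}-N_t\le4r_t$, and
$$r_t\ge W/4\quad\text{for every active }t\ge1.\tag{10}$$
In particular, $H$ is not active.

Active indices satisfy $1\le N_t\le\phi_H+W\le Q^2$. Hence there is $\bar N\ge1$ such that the set $\mathcal T$ of active $t$ with $\bar N\le N_t<2\bar N$ has weight at least $c/\Lambda$. Let $t^*=\max\mathcal T$ and $S=S_{t^*}$.

*Step 2: a direction of increase.* Put $u_{t^*}=\hat y_{t^*}$, and $u_i=y_i$ for $t^*<i<H$. For a block $\mathcal B$ at a level $i$ with $t^*\le i<H$, let
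$$a_{\mathcal B}=\|u_{i,\mathcal B}\|,\qquad n_{\mathcal B}^2=a_{\mathcal B}^2+\|y_{i+1,\mathcal B}\|^2.$$
Define $d$ to equal $u_{i,\mathcal B}\otimes u_{i,\mathcal B}\otimes e/(\bar Na_{\mathcal B})$ on the open children of each such block, and zero elsewhere. Then $d\ge0$ and $\|d\|^2\le(1+S)/\bar N^2\le4$.

On levels above $t$, the term $2S_t$ contributes $4y$ to $\nabla E_t$, which outweighs the negative terms in (8). So $\nabla E_t\ge0$ on those levels. Moreover, if $t\le t^*$, then on the children of each block above,
$$\nabla E_t\ge u_{i,\mathcal B}\otimes u_{i,\mathcal B}\otimes e/n_{\mathcal B}.$$
For $t<t^*=i$, this uses the fact that scaling $x_{\mathcal B}$ up increases the positive term in (8). By Lemma 2 and Hölder's inequality, for $t\le t^*$,
$$\langle\nabla E_t,d\rangle\ge\frac1{8\bar N}\sum_{\mathcal B}\frac{a_{\mathcal B}^3}{n_{\mathcal B}}\ge\frac1{8\bar N}\,\frac{(\sum a_{\mathcal B}^2)^{3/2}}{(\sum n_{\mathcal B}^2)^{1/2}}.$$
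By (10), $\|\hat y_{t^*}\|^2\ge1/2$. Thus $\sum a_{\mathcal B}^2\ge\frac12+S-r_H^2\ge\frac14(1+2S)$. Also $\sum n_{\mathcal B}^2\le1+2S$. With (9), this gives $\langle\nabla E_t,d\rangle\ge\bar N/128$. So $\langle\nabla N_t,d\rangle$ is nonnegative for all $t\le t^*$, and is at least $1/512$ for $t\in\mathcal T$.

For an active $t>t^*$, only the derivative in $y_t$ can be negative. It passes through $\hat y_t$, so $\|\nabla_{y_t}E_t\|\le3/r_t$. By (10), $\langle\nabla N_t,d\rangle\ge-12/W$. Altogether,
$$\langle\nabla\Phi(y),d\rangle\ge\frac c\Lambda-\frac{12}{\Lambda^2}-O(1/Q)\ge\frac{c'}\Lambda.$$

*Step 3: making the direction feasible.* Suppose level $i$ has $b_i$ blocks. Delete from $d$ the children of blocks with $a_{\mathcal B}<1/(Q\sqrt{b_i})$. This removes norm at most $1/Q$ from level $i+1$. Since $u_i\le\bar x_i$ for $i\ge1$, and $\hat y_0=\kappa_0$, each remaining entry at that level is at most
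$$\frac{\kappa_i^2}{|\mathcal U_i|}\cdot\frac{Q\sqrt{b_i}}{\sqrt{|\mathcal C_i|}}=\frac{Q\kappa_i^2}{\sqrt{|\mathcal U_{i+1}|}}.$$

Next delete the states where $\bar x$ is at its cap. They form a fraction at most $B^2/\kappa_{i+1}^2$ of the level, so this removes norm at most $Q\kappa_i^2B/\kappa_{i+1}=1/Q$. Finally delete the states whose current list has a repeated entry. They form a fraction at most $s^2/D$, so this removes norm at most $1/Q$ for large $D$.

The resulting vector $d'$ satisfies $\|d-d'\|\le3\sqrt H/Q$ and $z^\theta\odot d'=d'$. Put $d''=d'-3\bar x/B$. Then $\|d''\|\le5$, and $\bar x+\eta d''\in\mathcal K$ for small $\eta>0$. Indeed, $d'\ge0$ vanishes at capped coordinates, and $\langle\bar x,d''\rangle<0$ if $\|\bar x\|=B$.

The radial correction costs little. We have $\langle\nabla N_t,y\rangle=O(\sqrt{S_t}+1)=O(N_t)$, and
$$\sum_t\lambda_tN_t\le\sum_t\lambda_t\phi_t\le\Phi+\ln(H+1)=O(Q\Lambda^3).$$
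Consequently
$$\langle\nabla g_{z^\theta}(\bar x),d''\rangle=\langle\nabla\Phi(y),d'\rangle-\frac3B\langle\nabla\Phi(y),y\rangle\ge\frac{c'}{2\Lambda}.$$

*Step 4: removing the constraint.* If $\|x-\bar x\|\ge2C_g/\Lambda^2$, then $\|\nabla\psi(x)\|=2C_g$, so $\|\nabla f(x,z^\theta)\|\ge C_g$. Otherwise, use that $\nabla\psi(x)$ is a nonnegative multiple of $x-\bar x$. Since $d''$ is feasible at $\bar x$, we have $\langle\nabla\psi(x),d''\rangle\le0$. Smoothness of $g_{z^\theta}$ then gives
$$\langle\nabla f(x,z^\theta),d''\rangle\le-\frac{c'}{2\Lambda}+O(\Lambda^{-2}).$$
As $\|d''\|\le5$, the lemma follows. ∎

### C.4 Each stage uses up a public example

Let $\bar x$ be the projection of the learner's output onto $\mathcal K$. For each complete history $u\in\mathcal U_H$ with no repeated entry in any list, put $X_u=\bar x_u^2$. Then $\sum_uX_u\le Q^4$. Call $u$ *valid* if $z_u^\theta>0$.

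**Lemma 4.** *Under the conditions of item 3, $\sum_{u\text{ valid}}X_u\le1/4$ with probability at least $0.94$.*

*Proof.* Let $\Gamma=(H+3)\gamma$, and let $v^i=\theta+\nu\xi^i$ be the array behind example $i$. Say that $i$ *follows* a history if every pair $(A,I)$ in it satisfies
$$|\bar v_h^i(A)-\min I|\le\Gamma,$$
where $h$ is the history before that pair. Let $n_h$ be the number of examples that follow $h$.

Let $\mathcal F$ record, for every $h$ of length less than $R$, the vectors $v^i_h$ of the examples that follow $h$. If $i$ does not follow $h$, its mask is zero on $h$ and on all states extending $h$. So all sampled masks are functions of $\mathcal F$, and $X$ is independent of $\theta$ given $\mathcal F$.

The set of examples following $h$ is determined by the vectors recorded at proper prefixes of $h$. The likelihood therefore factors over histories. Given $\mathcal F$,
$$\theta_h\sim\mathcal N\Big(\frac{\sum_{i\text{ follows }h}v_h^i}{n_h+\nu^2},\ \frac{\nu^2}{n_h+\nu^2}I\Big).\tag{11}$$

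We split the complete histories into two kinds. The kind of each history is determined by $\mathcal F$.

*First kind: some pair of $u$ loses no follower.* Let this pair be $(A,I)$, with preceding history $h$ and $a=\min I\ge1/2$. By (11), $\bar\theta_h(A)$ has conditional variance at most $1/s$. Its conditional mean is at most
$$\frac{n_h}{n_h+\nu^2}(a+\Gamma)\le a+\Gamma-\frac{\nu^2}{2(Q+1)}\le a-2\Gamma,$$
because $\Gamma=O(Q^{-12}\Lambda)$. This includes the case $n_h=0$.

Validity requires $\bar\theta_h(A)\ge a-\Gamma$, which has conditional probability at most $e^{-s\Gamma^2/2}\le e^{-Q/2}$. By Markov's inequality, valid histories of the first kind have total weight at most $1/8$, except with probability $8Q^4e^{-Q/2}$.

*Second kind: every pair of $u$ loses a follower.* Then at least $R$ examples do not follow $u$, and one of them, say $i$, is private. If $u$ is valid, each of its pairs has $|\bar\theta_h(A)-\min I|\le(H+2)\gamma$. So $|\nu\bar\xi_h^i(A)|>\gamma$ for some pair of $u$.

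Let $Z_i$ be the sum of $X_u$ over all $u$ that have such a pair. Suppose example $i$ is replaced by an independent copy in the learner's input. Then $X$ is independent of $\xi^i$, so $\mathbb EZ_i\le2RQ^4e^{-Q/2}$. Apply Markov's inequality, and then apply privacy conditionally on $\theta$ and all noise arrays. In the original experiment,
$$\Pr[Z_i>1/(8Q)]\le16e\,Q^6e^{-Q/2}+\delta.$$
By a union bound over the private examples, valid histories of the second kind have total weight at most $1/8$, except with probability $1/20+16e\,Q^7e^{-Q/2}$. ∎

With probability at least $0.9$, $\theta$ is good and the conclusion of Lemma 4 holds. Lemma 3 then gives $\|\nabla f(\hat x,z^\theta)\|\ge c/\Lambda$. By the proof of item 2, $\nabla F_\theta$ is within $1/Q$ of $\nabla f(\cdot,z^\theta)$ at every point. This proves item 3 and completes the proof of Proposition 8. ∎

### C.5 Proof of Theorem 6

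We may assume $m\le Tb_\star$. Take the least admissible $Q\ge2+n+Tb_\star+G/\tau$, so $\Lambda=\Theta(\Lambda_0)$. With $C_1=2/c_0$, set
$$u=\frac{\alpha b_\star}{2C_1G\Lambda},\qquad k'=\max\{1,\lfloor u^2\rfloor\},\qquad\pi=\frac{C_1\alpha\Lambda}{G\sqrt{k'}},$$
$$l=\frac{\pi G\Lambda^2}\rho,\qquad R=\Big\lfloor\frac{\rho\Delta}{C_1^2\alpha^2\Lambda^7}\Big\rfloor.$$
The hypotheses give $1\le R\le Q$. They also give $k'\pi\le1$ when $k'=1$. When $k'>1$, we have $k'\pi\le\alpha^2b_\star/(2G^2)\le1$.

Draw independent parameters $\theta^1,\dots,\theta^{k'}$, and write $w=(w_1,\dots,w_{k'})$. For each $j$, an example has type $j$ with probability $\pi$. It then carries a mask $z\sim\mathcal P_{\theta^j}$ and has loss
$$\ell(w,(j,z))=Gl\,f(w_j/l,z).$$
All remaining examples have zero loss.

*The assumptions hold for all values of the parameters.* The loss is $G$-Lipschitz. The risk is $L(w)=\pi Gl\sum_jF_{\theta^j}(w_j/l)$. Its smoothness is at most $\pi G\Lambda^2/l=\rho$, and
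$$L(0)-\inf L\le k'\pi GlR\Lambda^3=C_1^2\alpha^2\Lambda^7R/\rho\le\Delta.$$

If $k'\le k$, take the span of the $k'$ vectors from item 2, each placed in its own coordinate block. The mean squared distance of the gradient from this span is at most $G^2/Q^2\le\tau^2$.

If $k'>k$, then $u>\sqrt k$, so $b_\star>2G\sqrt k/\alpha$. By (1), $b_\star\le2\tau^2/\alpha^2$. Hence $\mathrm{tr}\,\Sigma(w)\le k'\pi G^2\le\alpha^2b_\star/2\le\tau^2$. So Assumption 3 holds in both cases.

*Few public examples do not suffice.* Suppose $m\pi\le R/10$, and fix $j$. With probability at least $0.9$, fewer than $R$ public examples have type $j$. Condition on all the types, and on the parameters and masks of the other types. The learner remains private in the masks of type $j$, so item 3 applies. Therefore $\mathbb E\|\nabla_{w_j}L(\hat w)\|\ge0.8\,\pi Gc_0/\Lambda$, and
$$\mathbb E\|\nabla L(\hat w)\|\ge\frac1{\sqrt{k'}}\sum_j\mathbb E\|\nabla_{w_j}L(\hat w)\|\ge1.6\,\alpha.$$
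Some value of the parameters then violates accuracy. So an accurate learner has $m>R/(10\pi)$. Since $\sqrt{k'}\ge u/2$, this is at least $cTb_\star/\Lambda^9$.

For smooth losses, use the same construction with $k'=\pi=1$ and with $G$ replaced by $C_1\alpha\Lambda\le G$. Each loss is then $\rho$-smooth, and the argument gives $m>R/10\ge cT/\Lambda^7$. ∎

### C.6 Proof of Corollary 7

For the upper bound, split the sample and apply Theorem 4 with $\epsilon=1$ and $\delta=1/2$. Theorem 6 with $n=0$ gives the lower bound $\tilde\Omega(Tb_\star)$.

The term $G^2/\alpha^2$ comes from a standard two-point argument in dimension one. Take $z\in\{-1,1\}$ with $\mathbb Ez=\pm8\alpha/G$, and let
$$\partial_w\ell(w,z)=Gz/2+\mathrm{clip}_{[-G/2,G/2]}(\rho w).$$
Both risks $L_\pm$ satisfy the assumptions, with initial suboptimality $8\alpha^2/\rho$. They also satisfy $|L_+'(w)|+|L_-'(w)|\ge8\alpha$ for all $w$. With fewer than $cG^2/\alpha^2$ examples, Pinsker's inequality bounds the total variation distance between the two sample laws by $1/2$. One of the two expected gradient norms is then at least $2\alpha$. ∎
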